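# An Integral Formula for the Error of Neural Network Approximation

Claude

*Autonomous unpublished manuscript*

The error of best approximation of a fixed function by one-hidden-layer networks is determined to leading order. The units are Heaviside perceptrons or powers of the rectifier, and the inputs have a continuous positive density on the $d$-dimensional sphere. For every function of finite variation, the rescaled $\mathcal L^2$-error converges. Its limit is a weighted $\mathcal L^p$-quasinorm, with $p<1$, of the output-weight function. The limiting distribution of optimal hidden units is also obtained. For uniform inputs and networks with asymptotically minimal output weights, the constant is evaluated exactly in dimensions 8 and 24.

## 1 Introduction

A function represented as a network with infinitely many hidden units can be approximated by networks with $n$ units, and it is useful to know which feature of the representation determines the error. Kainen and Kůrková (2009) bounded the variational norm of such a function by the $\mathcal L^1$-norm of its output-weight function $w$. By the Maurey-Jones-Barron theorem (see Barron, 1993), the error is then at most a multiple of $\|w\|_{\mathcal L^1}n^{-1/2}$. They concluded that this norm is an important factor in model complexity.

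For perceptrons, better rates hold under the same hypothesis. Makovoz (1996) obtained the order $n^{-1/2-1/(2d)}$ for Heaviside units in $d$ variables. For the $k$th power of the rectifier, Siegel and Xu (2024) obtained the order $n^{-1/2-(2k+1)/(2d)}$ and showed that this exponent is sharp in the worst case. On the sphere, Mao and Xu (2025) proved that additional smoothness does not improve it when the hidden parameters are fixed and quasi-uniform. Densities for choosing hidden parameters are also studied by Welper (2026).

Bounds of this kind do not identify the quantity on which the error for an individual function depends. For $d=1$, networks are splines with free knots, and that quantity is classical (Barrow & Smith, 1978). We know of no corresponding result for $d\ge2$, where each unit affects the error along a whole hyperplane and these hyperplanes cross.

In this letter, we ask which norm of the output-weight function gives the actual error. We prove that it is the $\mathcal L^p$-quasinorm with $p=2d/(2d+2k+1)$, weighted by a factor that depends on the input density along the hyperplane of each unit. No smoothness of $w$ is needed, and neither the hidden parameters nor the output weights of the approximating networks are restricted. A second formula of the same form holds for networks whose output weights have asymptotically minimal $\ell^1$-norm. For uniform inputs in dimensions 8 and 24, its constant is attained by arranging the hidden parameters locally as the $E_8$ lattice and the Leech lattice.

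The form of the result is modeled on Zador's theorem in vector quantization (Zador, 1982; Graf & Luschgy, 2000). A related location problem for the Laplacian was treated by Buttazzo, Santambrogio, and Varchon (2006). Lattice sums like ours occur in Sobolev's theory of lattice cubature (Sobolev & Vaskevich, 1997) and in conjectures on equally weighted points on the sphere (Brauchart, Hardin, & Saff, 2012). The main step here is a lower bound, which extracts periodic configurations from an arbitrary network with asymptotically no loss.

Notation and the main formula are presented in section 2. Section 3 gives a bound in terms of the $\mathcal L^1$-norm, which is used to discard remainders. Section 4 studies periodic configurations, and section 5 proves the formulas for perceptron networks. Section 6 states what remains open. The appendix shows how the error localizes in the parameter space.

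## 2 Outline of the Approach

Fix integers $d\ge1$ and $k\ge0$. Let $S$ be the unit sphere of $\mathbb R^{d+1}$, with surface measure $dx$ or $dy$. For a continuous positive function $\rho$ on $S$, put $\mathcal X:=\mathcal L^2(S,\rho\,dx)$. Let $\sigma_k(t):=t^k$ for $t\ge0$ and $\sigma_k(t):=0$ for $t<0$. The hidden units are

$$\Phi(y)(x):=\sigma_k(x\cdot y),\qquad y\in S.$$

We write $G:=\Phi(S)$, and $\operatorname{span}_nG$ for the set of linear combinations of $n$ units. Constant $\rho$ corresponds to networks without biases on gaussian inputs. Networks with biases on $\mathbb R^d$ are treated in corollaries 1 and 2.

The mapping $\Phi:S\to\mathcal X$ is continuous. Hence the functions of finite $G$-variation are exactly the Bochner integrals

$$f=L\mu:=\int_S\Phi(y)\,d\mu(y),\qquad \mu=w\,dy+\mu_{\rm sing},\tag{2.1}$$

where $w\in\mathcal L^1(S)$ and $\mu_{\rm sing}$ is a finite singular measure. We denote the total variation of $\mu$ by $\|\mu\|$ and its positive and negative parts by $\mu^\pm$. The elements of $\operatorname{span}_nG$ are the functions $L\nu$ with $\nu$ an *$n$-point measure*, that is, a signed measure supported on at most $n$ points.

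The two orientations of a hyperplane are related, for almost all $x$, by

$$\sigma_k(x\cdot y)+(-1)^k\sigma_k(-x\cdot y)=(x\cdot y)^k.\tag{2.2}$$

We call $\mu$ *reduced* if it is concentrated on a Borel set $Y$ with $Y\cap(-Y)=\emptyset$. By equation 2.2, every function of finite variation has a reduced representation after a homogeneous polynomial of degree $k$ is subtracted. This polynomial needs at most $2\binom{d+k}{k}$ units, so it does not affect the limit below.

Throughout,

$$s:=k+\frac{d+1}2,\qquad \gamma:=\frac sd,\qquad p:=\frac{2d}{2d+2k+1},\qquad\text{so that}\quad\frac2p=1+2\gamma .$$

For $y\in S$ and nonzero $\xi$ in the $d$-dimensional space $y^\perp$, put

$$a_y(\xi):=\frac{(k!)^2}{(2\pi)^{2k+2}}\;\frac{\rho(\xi/|\xi|)+\rho(-\xi/|\xi|)}{|\xi|^{2s}}.\tag{2.3}$$

In section 4 we assign to $a_y$ a positive number $\kappa(a_y)$. We then prove that, for reduced $\mu$,

$$\lim_{n\to\infty}n^\gamma\|f-\operatorname{span}_nG\|_{\mathcal X}=\Big(\int_S\big(\kappa(a_y)\,|w(y)|\big)^p\,dy\Big)^{1/p}.\tag{2.4}$$

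The proof measures the error in the parameter space, using the Sobolev space $H^{-s}$. Since $2s>d$, this space contains all finite measures. For a distribution $\eta$ on $S$, let $\check\eta$ be its image under $y\mapsto-y$, and let

$$\eta^\sharp:=\eta+(-1)^{k+1}\check\eta .$$

Near $y_0\in S$ we use the chart $u\mapsto(y_0+u)/\sqrt{1+|u|^2}$, where $u\in y_0^\perp\cong\mathbb R^d$. We denote by $\eta^\flat$ the image of $\eta$ in this chart multiplied by $(1+|u|^2)^{-k/2}$. This operation preserves the number and the signs of atoms. A spherical cap $U$ is identified with the ball representing it in the chart at its center, and $|U|$ is the volume of that ball. Caps $U_j$ are *separated* if the closures of all the sets $U_j$ and $-U_j$ are pairwise disjoint.

With the convention $\hat\zeta(\xi)=\int e^{-2\pi i\xi\cdot u}d\zeta(u)$, define

$$Q_a(\zeta):=\int_{|\xi|\ge1}a(\xi)\,|\hat\zeta(\xi)|^2\,d\xi .$$

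The appendix shows that $\|L\eta\|_{\mathcal X}^2$ is close to $Q_{a_{y_0}}(\eta^\flat)$ when $\eta$ oscillates rapidly and is supported near $y_0$. Thus the local problem is to approximate Lebesgue measure by point masses with respect to $Q_a$.

## 3 Rates of Approximation and the $\mathcal L^1$-Norm

The following lemma is a version of the bounds of Makovoz (1996) and Siegel and Xu (2024) in which the singular part does not contribute. Its proof uses the random cubature of Bourgain and Lindenstrauss (1988).

**Lemma 1.** *For every measure $\mu=w\,dy+\mu_{\rm sing}$ as in equation 2.1, there are $n$-point measures $\nu_n$ converging weak\* to $\mu$ such that $\|\nu_n\|\le\|\mu\|$ and*

$$\limsup_{n\to\infty}n^\gamma\|L(\mu-\nu_n)\|_{\mathcal X}\le C\|w\|_{\mathcal L^1},$$

*where $C$ depends only on $d$, $k$, and $\rho$.*

**Proof.** Suppose that a measure $\eta$ is supported within distance $h$ of $y_0$ and annihilates the homogeneous polynomials of degree $k$. Then $L\eta(x)=0$ when $|x\cdot y_0|>h$, and $|L\eta(x)|\le(2h)^k\|\eta\|$ otherwise. Hence

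$$\|L\eta\|_{\mathcal X}\le C\|\eta\|\,h^{k+1/2}.\tag{3.1}$$

Let $\mu$ be carried by $N$ disjoint sets of diameter at most $h$. Write $\mu^+$ and $\mu^-$ as sums of at most $3N$ nonnegative pieces altogether, each carried by one of these sets and having mass at most $\|\mu\|/N$. By continuity of $\Phi$, we can make each piece finitely supported, keeping its mass and changing its image under $L$ arbitrarily little.

Consider the nonnegative measures on the support of a piece that have the same mass and the same moments of degree $k$ as that piece. They form a polytope whose vertices have at most $r:=1+\binom{d+k}k$ atoms. So the piece is the expectation of a random vertex. Choose these vertices independently and add them with the appropriate signs. The variances add, and by inequality 3.1 some outcome is a $3rN$-point measure $\nu$ with

$$\|\nu\|\le\|\mu\|,\qquad\|L(\mu-\nu)\|_{\mathcal X}\le C\|\mu\|\,N^{-1/2}h^{k+1/2}.$$

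We can always take $h=CN^{-1/d}$, which gives the error $C\|\mu\|N^{-\gamma}$. For a measure on a compact null set, we can take $h=o(N^{-1/d})$, which gives $o(N^{-\gamma})$.

Now choose a compact null set carrying all but $1/j$ of $|\mu_{\rm sing}|$. Spend half of the points on this set and half on the rest of $\mu$, and let $j$ increase sufficiently slowly with $n$. This proves the estimate. Mass is moved by distances tending to zero, so $\nu_n\to\mu$ weak\*. ∎

We also use a standard consequence of the minimality of the Jordan decomposition: if $\nu_n\to\mu$ weak\* and $\limsup\|\nu_n\|\le\|\mu\|$, then

$$\nu_n^\pm\to\mu^\pm\quad\text{weak*}.\tag{3.2}$$

## 4 Periodic Configurations of Hidden Units

By a *symbol* we mean a continuous positive function $a$ on $\mathbb R^d\setminus\{0\}$ that is homogeneous of degree $-2s$. A *configuration* is a signed measure $\nu$ on $\mathbb R^d$ that is periodic with respect to some lattice $\Lambda$ and consists of finitely many atoms per period. Let $D(\nu)$ be its number of atoms per unit volume. Writing $\nu=\sum_{\lambda\in\Lambda^*}c_\lambda e^{2\pi i\lambda\cdot u}$, where $\Lambda^*$ is the dual lattice, put

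$$E_a(\nu):=\sum_{\lambda\ne0}a(\lambda)|c_\lambda|^2 .$$

This sum is finite because $2s>d$. Call $\nu$ *normalized* if $c_0=D(\nu)=1$, and define

$$\kappa(a):=\inf\{E_a(\nu)^{1/2}\mid\nu\text{ normalized}\},\qquad
\kappa^+(a):=\inf\{E_a(\nu)^{1/2}\mid\nu\text{ normalized},\ \nu\ge0\}.$$

By dilation, every configuration satisfies

$$\kappa(a)\,|c_0|\le D(\nu)^\gamma E_a(\nu)^{1/2},\tag{4.1}$$

and the same holds with $\kappa^+$ when $\nu\ge0$. Both constants are monotone in $a$, homogeneous of degree $1/2$ in $a$, and invariant under orthogonal maps. Thus $\kappa(a_y)$ and $\kappa^+(a_y)$ are continuous in $y$. They are positive by the next theorem, in which $\kappa_{d,k}\le\kappa^+_{d,k}$ denote the constants for $a(\xi)=|\xi|^{-2s}$ and $V_d$ is the volume of the unit ball.

**Theorem 1.** *The constants satisfy the following:*

- *(i) For all $d\ge1$, $\ \kappa_{d,k}^2\ge\dfrac d{2k+1}\,\dfrac{\pi^s}{\Gamma(s+1)}$.*
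- *(ii) For all $d\ge2$, $\ (\kappa^+_{d,k})^2\le2\Big(\dfrac{sV_d}{2k+1}\Big)^{2s/d}$.*
- *(iii) Let $\Lambda_8$ be the $E_8$ lattice and $\Lambda_{24}$ the Leech lattice, both of covolume one. For $d\in\{8,24\}$,*

$$(\kappa^+_{d,k})^2=\sum_{\lambda\in\Lambda_d\setminus\{0\}}|\lambda|^{-2s}.$$

By Stirling's formula, parts (i) and (ii) determine both constants within a factor $e^{(2k+1)/4}+o(1)$ as $d\to\infty$. For $d=8$, the sum in part (iii) equals $240\cdot2^{-s}\zeta(s)\zeta(s-3)$, where $\zeta$ is the Riemann zeta function. For Heaviside units, this gives $5.13<\kappa_{8,0}\le\kappa^+_{8,0}<5.41$.

**Proof.** Let $\nu$ be normalized, with atoms $u_1,\dots,u_N$ of weights $\alpha_1,\dots,\alpha_N$ in a period. The period has volume $N$, and $\sum_i\alpha_i=N$. By Poisson summation,

$$\Theta(t):=\frac1N\sum_{i,j}\sum_{v\in\Lambda}\alpha_i\alpha_je^{-\pi t|u_i-u_j+v|^2}=t^{-d/2}\sum_{\lambda\in\Lambda^*}e^{-\pi|\lambda|^2/t}|c_\lambda|^2 .$$

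Writing $|\lambda|^{-2s}$ as an integral of gaussians, we get

$$E_a(\nu)=\frac{\pi^s}{\Gamma(s)}\int_0^\infty\big(t^{d/2}\Theta(t)-1\big)\,t^{-s-1}dt,\tag{4.2}$$

with a nonnegative integrand.

For part (i), we use an inequality of Vybíral (2020). There are unit vectors $g_u$ in a real Hilbert space with $\langle g_u,g_{u'}\rangle^2=e^{-\pi t|u-u'|^2}$. For any $m$ points and real weights, the operator $\sum_i\alpha_i\,g_{u_i}\otimes g_{u_i}$ has rank at most $m$. Comparing its Hilbert-Schmidt norm with its trace gives

$$\sum_{i,j}\alpha_i\alpha_je^{-\pi t|u_i-u_j|^2}\ge\frac1m\Big(\sum_i\alpha_i\Big)^2 .$$

Apply this to the atoms in a large block of periods and divide by its volume. In the limit, $\Theta(t)\ge1$. Integration over $t\ge1$ in equation 4.2 proves part (i).

For part (ii), take $r$ with $V_dr^d<(2k+1)/s$ and let $F(\xi):=\min(|\xi|^{-2s},r^{-2s})$. Then

$$\int F\,d\xi=\frac{2s}{2k+1}V_d\,r^{d-2s}<2r^{-2s}.$$

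By the mean value theorem of Siegel (1945), $\int F$ is the average of $\sum_{\lambda\ne0}F(\lambda)$ over lattices of covolume one. So this sum is less than $2r^{-2s}$ for some lattice $\Lambda^*$. Its vectors come in opposite pairs, so all the nonzero ones are longer than $r$. The counting measure of $\Lambda$ is normalized and has all $c_\lambda=1$, and hence its energy is less than $2r^{-2s}$. Now let $r$ increase to its bound.

For part (iii), we use the functions constructed by Cohn, Kumar, Miller, Radchenko, and Viazovska (2022). For $d\in\{8,24\}$ and every $t>0$, there is a radial Schwartz function $g$ with

$$g(u)\le e^{-\pi t|u|^2},\qquad\hat g\ge0,\qquad\hat g(0)-g(0)=\sum_{v\in\Lambda_d\setminus\{0\}}e^{-\pi t|v|^2}.$$

The linear programming argument of Cohn and Kumar (2007) applies to nonnegative weights. Indeed, if $\nu\ge0$, then

$$\Theta(t)\ge(1-g(0))\frac1N\sum_i\alpha_i^2+\sum_\lambda\hat g(\lambda)|c_\lambda|^2\ge1-g(0)+\hat g(0),$$

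since $g(0)\le1$ and $\sum_i\alpha_i^2\ge N$. The right side is the value of $\Theta(t)$ for the counting measure of $\Lambda_d$. By equation 4.2, this measure minimizes the energy, and $\Lambda_d^*=\Lambda_d$. A similar passage from gaussians to Riesz energies is made by Petrache and Serfaty (2020). ∎

The next two lemmas connect periodic configurations with finite networks. The first is used to construct networks.

**Lemma 2.** *Let $a$ be a symbol, $\nu$ a normalized configuration, and $v\in C_c^\infty(\mathbb R^d)$. Put $\nu_h:=\sum_\lambda c_\lambda e^{2\pi i\lambda\cdot u/h}$ and $\zeta_h:=h^{-s}v\,(\nu_h-du)$. As $h\to0$, $\zeta_h$ tends weakly to zero in $H^{-s}$ and*

$$Q_a(\zeta_h)\to E_a(\nu)\,\|v\|_{\mathcal L^2}^2 .$$

**Proof.** We have $\hat\zeta_h(\xi)=h^{-s}\sum_{\lambda\ne0}c_\lambda\hat v(\xi-\lambda/h)$, with bounded $c_\lambda$. Let $r$ be one third of the minimal distance in $\Lambda^*$. Restrict each term to the ball $|\xi-\lambda/h|<r/h$. This changes the sum uniformly by $O(h^N)$ for every $N$, which is negligible because $a$ is integrable on $|\xi|\ge1$. The balls are disjoint, so

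$$Q_a(\zeta_h)=\sum_{\lambda\ne0}|c_\lambda|^2\int_{|\xi|<r/h}a(\lambda+h\xi)|\hat v(\xi)|^2d\xi+o(1).$$

Dominated convergence gives the limit. Also $\hat\zeta_h\to0$ locally uniformly, so $\zeta_h$ is bounded in $H^{-s}$ and tends weakly to zero. ∎

The second lemma shows that nonperiodic measures do no better. Let $\mathcal A$ be a set of symbols whose restrictions to the unit sphere form a compact set in the supremum norm.

**Lemma 3.** *Let $a\in\mathcal A$, let $U$ be an open ball, and let $h_n\to0$. Let $\nu_n$ be signed measures on $U$ consisting of at most $|U|h_n^{-d}$ atoms. Suppose that $\zeta_n\to\zeta$ weakly in $H^{-s}(\mathbb R^d)$ and that $\zeta_n=h_n^{-s}(\nu_n-du)$ on $U$. Then*

$$q:=\liminf_{n\to\infty}\frac{Q_a(\zeta_n-\zeta)}{|U|}\ge\kappa(a)^2 .$$

*Moreover, for every $\varepsilon>0$ there is $\beta>0$, depending only on $\varepsilon$ and $\mathcal A$, such that $\limsup\nu_n^-(U)\le\beta|U|$ implies $q\ge(1-\varepsilon)\kappa^+(a)^2$.*

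**Proof.** We may assume that $q\le\kappa^+(a)^2$ and that $q$ is a limit. Fix $t\in(0,1)$. Choose $\chi\in C_c^\infty$, $\chi\ge0$, whose integer translates sum to 1 and whose support has volume at most $1+t$. The constants $C$, $M$, and $J$ below depend only on $t$ and $\mathcal A$.

For $R\ge1$, to be chosen, write $h=h_n$, $\ell=Rh$, and $\chi_z(u)=\chi((u-z)/\ell)$. For $z\in\mathbb R^d$ and $m\in\mathbb Z^d$, put

$$b_m(z):=\ell^{-d}\,\widehat{\chi_z\zeta_n}(m/\ell),\qquad\mathcal E(z):=\sum_{m\ne0}a(m/\ell)|b_m(z)|^2 .$$

By Plancherel's theorem, $\int|b_m|^2dz=\int|\hat\chi(m-\ell\xi)|^2|\hat\zeta_n(\xi)|^2d\xi$. Therefore

$$\int\mathcal E\,dz=\int\ell^{2s}A(\ell\xi)|\hat\zeta_n(\xi)|^2d\xi,\qquad A(x):=\sum_{m\ne0}a(m)|\hat\chi(m-x)|^2 .$$

The periodization of $\chi(u)e^{2\pi ix\cdot u}$ has modulus at most 1, so Parseval's identity gives $\sum_m|\hat\chi(m-x)|^2\le1$. As $|x|\to\infty$, the terms of $A(x)$ with $|m-x|\le|x|^{1/2}$ have $a(m)=(1+o(1))a(x)$, and the sum of the others decays faster than any power of $|x|$. Near the origin, $A$ is bounded and $a$ is large. Hence $A(x)\le C(1+|x|)^{-2s}$, and for some $M>1$,

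$$A(x)\le(1+t)\,a(x)\qquad\text{unless }M^{-1}\le|x|\le M .$$

Both $\ell^{2s}A(\ell\xi)$ and $\ell^{2s}|\hat\chi(-\ell\xi)|^2$ are at most $C\min(\ell^{2s},|\xi|^{-2s})$. For fixed $R$ we have $\ell\to0$. So in integrals against these two multipliers, we may replace $\zeta_n$ by $\zeta_n-\zeta$ and omit the frequencies $|\xi|<1$, at the cost of $o(1)$.

For $R=M^{3i}$ with $J\le i<2J$, the bands $M^{-1}\le Rh|\xi|\le M$ are disjoint. Along a subsequence, one fixed choice of $R$ gives a band carrying at most the fraction $1/J$ of $Q_a(\zeta_n-\zeta)$. Also $h^{2s}=R^{-2s}\ell^{2s}$. Thus, for large enough $J$ and all large $n$ in the subsequence,

$$\int\mathcal E\,dz\le\big((1+t)q+t\big)|U|,\qquad\int|h^sb_0|^2dz\le t|U|.\tag{4.3}$$

Let $U'$ be the set of $z\in U$ for which $\chi_z$ is supported in $U$, so that $|U'|\to|U|$. For $z\in U'$, periodize $\chi_z\nu_n$ with respect to $\ell\mathbb Z^d$. The periodization of $\chi_z\,du$ is Lebesgue measure. So we obtain a configuration with mean $1+h^sb_0(z)$ and energy $h^{2s}\mathcal E(z)$.

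Let $\mathcal D(z)$ be $R^{-d}$ times the number of atoms of $\nu_n$ in the support of $\chi_z$. The configuration has at most $h^{-d}\mathcal D(z)$ atoms per unit volume, and $\int\mathcal D\,dz\le(1+t)|U|$. By inequality 4.1,

$$\kappa(a)\,|1+h^sb_0(z)|\le\mathcal D(z)^\gamma\,\mathcal E(z)^{1/2}.$$

Raise this to the power $p$ and integrate over $U'$. We use $|1+x|^p\ge1-|x|^p$, Hölder's inequality with $p\gamma+p/2=1$, and the estimates 4.3. As $n\to\infty$, we get

$$\kappa(a)^p(1-t^{p/2})\le(1+t)^{p\gamma}\big((1+t)q+t\big)^{p/2}.$$

Letting $t\to0$ proves the first assertion.

For the second, periodize $\chi_z\nu_n^+$ instead. Each Fourier coefficient changes by at most $r(z):=\ell^{-d}\int\chi_z\,d\nu_n^-$. Since $\sum_{m\ne0}a(m)<\infty$, the quantity $\mathcal E(z)^{1/2}$ increases by at most $CR^sr(z)$. For large $n$ we have $\int r\,dz\le2\beta|U|$, so $r\le\sqrt\beta$ outside a set of volume at most $2\sqrt\beta\,|U|$. Integrating over the rest of $U'$ gives

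$$\kappa^+(a)^p\big(1-t^{p/2}-\beta^{p/2}-2\sqrt\beta\big)\le(1+t)^{p\gamma}\Big(\big((1+t)q+t\big)^{1/2}+CM^{6Js}\sqrt\beta\Big)^p .$$

On $\mathcal A$, the constant $\kappa^+$ is bounded above and away from zero. Choosing first $t$ and then $\beta$ small completes the proof. ∎

## 5 Approximation by Perceptron Networks

The first theorem concerns unrestricted networks. Besides the error, it describes where the hidden units of nearly optimal networks must lie.

**Theorem 2.** *Let $\rho$ be continuous and positive, and let $f=L\mu$, where $\mu=w\,dy+\mu_{\rm sing}$ is reduced. Put*

$$\omega(F):=\int_F\big(\kappa(a_y)|w(y)|\big)^p\,dy .$$

*Then*

$$\lim_{n\to\infty}n^\gamma\|f-\operatorname{span}_nG\|_{\mathcal X}=\omega(S)^{1/p}.$$

*Suppose also that $\omega(S)>0$ and that $\nu_n$ are $n$-point measures with $n^\gamma\|f-L\nu_n\|_{\mathcal X}\to\omega(S)^{1/p}$. Then for every Borel set $F=-F$ whose boundary has measure zero, the number of atoms of $\nu_n$ in $F$ is $n\,\omega(F)/\omega(S)+o(n)$.*

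For $\rho=1$, the limit is

$$\frac{\sqrt2\,k!}{(2\pi)^{k+1}}\;\kappa_{d,k}\,\|w\|_{\mathcal L^p}.\tag{5.1}$$

If the set where $w\ne0$ has measure $m$, Hölder's inequality gives $\|w\|_{\mathcal L^p}\le m^{(2k+1)/(2d)}\|w\|_{\mathcal L^1}$, with equality only when $|w|$ is constant on that set. So functions with the same $\|w\|_{\mathcal L^1}$ can have asymptotic errors in any ratio.

Call a sequence of $n$-point measures *economical* for $\mu$ if $\limsup\|\nu_n\|\le\|\mu\|$. The convex combinations supplied by the Maurey-Jones-Barron theorem have this property.

**Theorem 3.** *Let $\rho$, $f$, and $\mu$ be as in theorem 2, and define $\omega$ with $\kappa^+$ in place of $\kappa$. Every economical sequence satisfies*

$$\liminf_{n\to\infty}n^\gamma\|f-L\nu_n\|_{\mathcal X}\ge\omega(S)^{1/p},$$

*and for some economical sequence the rescaled error converges to $\omega(S)^{1/p}$. In particular, for $\rho=1$ and $d\in\{8,24\}$, the least possible limit is*

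$$\frac{\sqrt2\,k!}{(2\pi)^{k+1}}\Big(\sum_{\lambda\in\Lambda_d\setminus\{0\}}|\lambda|^{-d-2k-1}\Big)^{1/2}\|w\|_{\mathcal L^p}.$$

The two theorems are proved together. The arguments differ only in the control of signs.

**Proof of Theorems 2 and 3.** Let $K(y)$ be $\kappa(a_y)$ for theorem 2 and $\kappa^+(a_y)$ for theorem 3. By lemma 1, we may assume that $w$ is not almost everywhere zero. Besides constructing networks, we prove the following lower bound. If, along a subsequence, $n^\gamma\|f-L\nu_n\|_{\mathcal X}\to B<\infty$ and $\nu_n$ has $(\tau+o(1))n$ atoms in $F$, then

$$B^2\ge\frac{\omega(F)^{2/p}}{\tau^{2\gamma}}+\frac{\omega(S\setminus F)^{2/p}}{(1-\tau)^{2\gamma}},\tag{5.2}$$

where $0/0=0$. The minimum of the right side over $\tau\in[0,1]$ is $\omega(S)^{2/p}$, attained only at $\tau=\omega(F)/\omega(S)$. So inequality 5.2 gives both the lower bounds and the distribution of the atoms.

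A uniformly small change of $\rho$ multiplies the norm and $K$ by factors close to 1. Hence, for the construction and for inequality 5.2, we may take $\rho$ smooth. Fix $\varepsilon\in(0,1)$. Take $\delta$ from proposition 2 in the appendix, and take $\beta$ from lemma 3 for the family of all $a_y$ in all orthonormal coordinates. Let $\varepsilon'\in(0,\delta)$. We shall let $\varepsilon'\to0$ first and then $\varepsilon\to0$.

*Reduction to locally constant weights.* Since $\mu$ is reduced, almost every $y$ with $w(y)\ne0$ has $w(-y)=0$. By Lebesgue's differentiation theorem, for almost every such $y$, the measure $\mu-w(y)1_U\,dy$ has variation $o(|U|)$ on $\overline U\cup-\overline U$ as the cap $U$ centered at $y$ shrinks.

Apply Vitali's covering theorem on the projective space. It gives finitely many separated caps $U_j$, of radii less than $\varepsilon'$ and disjoint from $\partial F$, with centers $y_j$ and values $w_j:=w(y_j)\ne0$, such that

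$$\|w-\tilde w\|_{\mathcal L^1}+|\mu_{\rm sing}|\Big(\bigcup_j\pm\overline{U_j}\Big)\le\varepsilon'.\tag{5.3}$$

Here $\tilde w$ vanishes outside the caps, and $(\tilde w\,dy)^\flat=w_j\,du$ on $U_j$. Put

$$\omega_j:=(K(y_j)|w_j|)^p\,|U_j| .$$

The function $K$ is continuous, and $\int|w-\tilde w|^p\le C\|w-\tilde w\|_{\mathcal L^1}^p$. So as $\varepsilon'\to0$, the sums of $\omega_j$ over the caps inside and outside $F$ tend to $\omega(F)$ and $\omega(S\setminus F)$.

*Construction of the networks.* Choose $v_j\in C_c^\infty(U_j)$ with $0\le v_j\le1$ such that $\bar w:=\sum_jv_j\tilde w$ satisfies $\|w-\bar w\|_{\mathcal L^1}\le2\varepsilon'$. Choose normalized configurations $\nu^j$, nonnegative in the case of theorem 3, with $E_{a_{y_j}}(\nu^j)\le(1+\varepsilon)K(y_j)^2$. Put

$$t_j:=\omega_j\Big/\sum_i\omega_i,\qquad h_j:=\big(|U_j|/(t_jn)\big)^{1/d}.$$

Define $\nu_n$ on the caps by $\nu_n^\flat=w_jv_j\nu^j_{h_j}$. For large $n$, it has at most $t_jn$ atoms in $U_j$. By lemma 2 and proposition 2,

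$$\limsup_{n\to\infty}n^{2\gamma}\|L(\nu_n-\bar w\,dy)\|^2_{\mathcal X}\le(1+\varepsilon)^2\sum_j\omega_j^{2/p}t_j^{-2\gamma}=(1+\varepsilon)^2\Big(\sum_j\omega_j\Big)^{2/p}.$$

Apply lemma 1 to $\mu-\bar w\,dy$ with $\lfloor\varepsilon n\rfloor$ further points. For large $n$, this adds at most $C\varepsilon'(\varepsilon n)^{-\gamma}$ to the error. When all $\nu^j$ are nonnegative, $\|\nu_n\|\to\|\bar w\|_{\mathcal L^1}$, so the combined measure has norm at most $\|\mu\|+4\varepsilon'+o(1)$. A diagonal choice of $\varepsilon'$ and $\varepsilon$ gives $n$-point measures whose rescaled errors have upper limit at most $\omega(S)^{1/p}$. In the case of theorem 3, they are economical.

*The lower bound for theorem 2.* Now let $\nu_n$ be as in inequality 5.2. Let $\nu_n'$ be the $\lfloor\varepsilon n\rfloor$-point measures that lemma 1 assigns to $\tilde w\,dy-\mu$, and put

$$\eta_n:=n^\gamma(\nu_n+\nu_n'-\tilde w\,dy).$$

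If $\varepsilon'$ is small enough, then $\|L\eta_n\|_{\mathcal X}\le B+\varepsilon$ for large $n$. Passing to a subsequence, choose numbers $t_j>0$ such that $\nu_n+\nu_n'$ has at most $t_jn$ atoms in $U_j\cup-U_j$ and

$$\sum_{U_j\subset F}t_j\le\tau+2\varepsilon,\qquad\sum_{U_j\not\subset F}t_j\le1-\tau+2\varepsilon .$$

Let $\zeta_{n,j}$ and $\zeta_j$ be given by proposition 3. On $U_j$,

$$\zeta_{n,j}=n^\gamma w_j(\nu_{n,j}-du),\qquad\text{where}\quad\nu_{n,j}:=\big((\nu_n+\nu_n')^\sharp\big)^\flat/w_j .$$

Apply lemma 3, with $h_n=(|U_j|/(t_jn))^{1/d}$, to the appropriate constant multiple of $\zeta_{n,j}$. It gives

$$\liminf_{n\to\infty}Q_{a_{y_j}}(\zeta_{n,j}-\zeta_j)\ge K(y_j)^2w_j^2|U_j|^{1+2\gamma}t_j^{-2\gamma}=\omega_j^{2/p}t_j^{-2\gamma}.\tag{5.4}$$

Hence, by proposition 3,

$$(B+2\varepsilon)^2\ge(1-\varepsilon)\sum_j\omega_j^{2/p}t_j^{-2\gamma}.$$

For any set of indices, Hölder's inequality gives $\sum\omega_j^{2/p}t_j^{-2\gamma}\ge(\sum\omega_j)^{2/p}(\sum t_j)^{-2\gamma}$. Apply this separately to the caps inside and outside $F$. Letting $\varepsilon'\to0$ and then $\varepsilon\to0$ proves inequality 5.2.

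*The lower bound for theorem 3.* Suppose in addition that the sequence is economical. By proposition 1, $\nu_n^\sharp\to\mu^\sharp$ in $H^{-s}$, and hence weak\*. Since $\mu$ is reduced,

$$\limsup\|\nu_n^\sharp\|\le2\|\mu\|=\|\mu^\sharp\| .$$

So relation 3.2 applies to $\nu_n^\sharp$, and by lemma 1 it also applies to $\nu_n'$. On $U_j$, the measure $(\tilde w\,dy)^\sharp$ has the sign of $w_j$. Therefore

$$\limsup_{n\to\infty}|w_j|\,\nu_{n,j}^-(U_j)\le2\,|\tilde w\,dy-\mu|\big(\overline{U_j}\cup-\overline{U_j}\big).$$

By inequality 5.3, the right sides sum to at most $2\varepsilon'$. Thus the caps on which the sign condition of lemma 3 fails satisfy $\sum|w_j||U_j|\le2\varepsilon'/\beta$. By Hölder's inequality, their $\omega_j$ sum to at most $C(\varepsilon'/\beta)^p$, which tends to zero with $\varepsilon'$. We omit these caps. On the others, inequality 5.4 holds with $K=\kappa^+$ and an extra factor $1-\varepsilon$, and the proof ends as before. ∎

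We now turn to Heaviside perceptrons with biases. Let $H$ be the set of functions $x\mapsto\sigma_0(e\cdot x+b)$ on $\mathbb R^d$, where $e\in S^{d-1}$ and $b\in\mathbb R$.

**Corollary 1.** *Let $\mathcal Y:=\mathcal L^2(\mathbb R^d,(1+|x|^2)^{-(d+1)/2}dx)$, and let*

$$f(x)=\int_{S^{d-1}\times\mathbb R}w_f(e,b)\,\sigma_0(e\cdot x+b)\,de\,db,$$

*where $w_f$ is integrable and $w_f(-e,-b)=-w_f(e,b)$. Then, with $p=2d/(2d+1)$,*

$$\lim_{n\to\infty}n^{\frac{d+1}{2d}}\|f-\operatorname{span}_nH\|_{\mathcal Y}=\frac{2^{-1/(2d)}\kappa_{d,0}}{2\pi}\Big(\int_{S^{d-1}\times\mathbb R}\frac{|w_f(e,b)|^p}{(1+b^2)^{(d+1)/(4d+2)}}\,de\,db\Big)^{1/p}.$$

**Proof.** The map $x\mapsto(x,1)/\sqrt{1+|x|^2}$ identifies $\mathcal Y$ with $\mathcal L^2$ of the upper hemisphere. Odd extension to $S$ multiplies norms by $\sqrt2$ and maps $\operatorname{span}_nH$ into $\operatorname{span}_{n+2}G$. Conversely, the odd part of an element of $\operatorname{span}_nG$ differs from it by a constant, so its restriction lies in $\operatorname{span}_{n+2}H$. Taking the odd part does not increase the distance to an odd function. So the required limit is the limit on the sphere divided by $\sqrt2$.

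For $y=(e,b)/\sqrt{1+b^2}$, we have $dy=(1+b^2)^{-(d+1)/2}de\,db$. Up to an additive constant, the extension of $f$ therefore has the reduced weight function $2(1+b^2)^{(d+1)/2}w_f$ on the hemisphere $b>0$. Substitute it in expression 5.1. ∎

For odd $d$, the hypotheses hold for every function of weakly controlled decay, including the gaussian, with the explicit $w_f$ used by Kainen and Kůrková (2009, equation 5.2). Its integrability was proved by Kainen, Kůrková, and Vogt (2007).

Positivity of the input density is essential for a nonzero limit.

**Corollary 2.** *Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be bounded and measurable, and let $f(x)=\int_S\sigma_k(v\cdot x+b)\,d\mu(v,b)$ with $\mu$ finite. Then the $\mathcal L^2(\Omega)$-error of best approximation of $f$ by $n$ such units is $o(n^{-\gamma})$.*

**Proof.** Use the same map of $\mathbb R^d$ to the hemisphere. The error is dominated by the error on the sphere for a continuous density $\rho_0\ge0$ that vanishes on the equator. Since $d\ge2$, every $y^\perp$ meets the equator. So the function $a_y$ formed from $\rho_0$ vanishes on a line, which we take as the first coordinate axis.

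Consider the counting measure of the lattice whose dual is $T^{1-d}\mathbb Z\times(T\mathbb Z)^{d-1}$, where $T\ge1$. Its energy is at most

$$C\sum_{m\in\mathbb Z^{d-1}\setminus\{0\}}\ \sum_{j\in\mathbb Z}\big(j^2T^{2-2d}+T^2|m|^2\big)^{-s}\le C'T^{d-2s},$$

which tends to zero as $T\to\infty$. Hence the constants $\kappa(a_y)$ formed from $\rho_0+\varepsilon$ decrease to zero as $\varepsilon\to0$. Apply theorem 2 to $\rho_0+\varepsilon$ and use dominated convergence. ∎

## 6 Conclusion

The $\mathcal L^1$-norm of the output-weight function guarantees a rate of approximation, but for perceptron networks on the sphere the leading term of the error is an $\mathcal L^p$-quasinorm with $p<1$. Every reduced representation with a nonzero absolutely continuous part has error of exact order $n^{-\gamma}$, however smooth the function is and however the parameters are chosen. For uniform inputs, optimal hyperplanes are distributed with density proportional to $|w|^p$, whereas Maurey's argument samples them in proportion to $|w|$.

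Two questions are not settled here. We have not proved that $\kappa_{d,k}=\kappa^+_{d,k}$, so the exact values in dimensions 8 and 24 apply to economical networks, and theorem 1 gives only two-sided bounds for unrestricted ones. Also, on bounded subsets of $\mathbb R^d$ with $d\ge2$ the limit is zero, and we have not determined the next term.

## Appendix: Localization of the Error

For a distribution $\eta$ on $S$, let $P\eta(x):=\frac12\int(x\cdot y)^k\,d\eta(y)$. The operator $P$ has finite rank.

**Proposition 1.** *The operator $L$ is bounded from $H^{-s}(S)$ to $\mathcal X$, and*

$$L\eta=\tfrac12L\eta^\sharp+P\eta,\qquad\|\eta^\sharp\|_{H^{-s}}\le C\|L\eta\|_{\mathcal X}.$$

**Proof.** The identity follows from equation 2.2. For the bounds, we may take $\rho=1$. By the Funk-Hecke formula (see, e.g., Bach, 2017), $L$ acts on spherical harmonics of degree $l$ as multiplication by

$$\frac{\pi^{(d+1)/2}\,2^{-k}\,k!}{\Gamma\big(\frac{k-l}2+1\big)\,\Gamma\big(\frac{k+l+d+1}2\big)} .$$

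This number is zero when $l-k$ is positive and even. When $l-k$ is odd, it is nonzero and its modulus is comparable to $(1+l)^{-s}$. The distribution $\eta^\sharp$ is twice the projection of $\eta$ onto the latter degrees. ∎

From now on, $\rho$ is smooth. Then the kernel $\langle\Phi(y),\Phi(y')\rangle_{\mathcal X}$ is smooth for $y\ne\pm y'$. To see this, use homogeneity to write it as an integral over $\mathbb R^{d+1}$ against a smooth compactly supported weight. Then make a linear substitution, depending smoothly on $(y,y')$ locally, in which $x\cdot y$ and $x\cdot y'$ are the first two coordinates.

Consequently, if $\eta_n$ and $\eta_n'$ tend weakly to zero in $H^{-s}$ and are supported in compact sets $Z$ and $Z'$ with $Z\cap(Z'\cup-Z')=\emptyset$, then

$$\langle L\eta_n,L\eta_n'\rangle_{\mathcal X}\to0.\tag{A.1}$$

**Proposition 2.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $U_j$ be finitely many separated caps with centers $y_j$ and radii less than $\delta$. Let $\eta_{n,j}$ be supported in a fixed compact subset of $U_j$ and tend weakly to zero in $H^{-s}$. Then, with $q_n:=\sum_jQ_{a_{y_j}}(\eta_{n,j}^\flat)$,*

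$$(1-\varepsilon)q_n-o(1)\le\Big\|L\sum_j\eta_{n,j}\Big\|^2_{\mathcal X}\le(1+\varepsilon)q_n+o(1).$$

**Proof.** By relation A.1, it suffices to treat one cap, with center $y_0$. The moments of $\eta_n^\flat$ tend to zero. After subtracting $o(1)$ multiples of fixed smooth functions supported in the cap, we may assume that all moments of degree at most $k$ vanish. Then $|\widehat{\eta_n^\flat}(\xi)|\le o(1)|\xi|^{k+1}$ for $|\xi|\le1$. So extending the integral defining $Q$ to all of $\mathbb R^d$ changes it by $o(1)$.

Let $\eta$ be supported in the cap and have these vanishing moments. By mollification in the chart, we may take it smooth. Write $x=(e-ty_0)/\sqrt{1+t^2}$, where $e$ is a unit vector in $y_0^\perp$ and $t\in\mathbb R$. Then $dx=(1+t^2)^{-(d+1)/2}dt\,de$, and

$$\|L\eta\|_{\mathcal X}^2=\iint\frac{\rho(x)}{(1+t^2)^{s}}\,|g_e(t)|^2\,dt\,de,\qquad g_e(t):=\int\sigma_k(e\cdot u-t)\,d\eta^\flat(u).$$

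Because the moments vanish, $g_e(t)=0$ for $|t|>\tan\delta$. For the remaining $t$ and sufficiently small $\delta$, the weight $\rho(x)(1+t^2)^{-s}$ lies between $(1-\varepsilon)\rho(e)$ and $(1+\varepsilon)\rho(e)$.

Differentiating $k+1$ times shows that $|\hat g_e(r)|=k!\,|2\pi r|^{-k-1}|\widehat{\eta^\flat}(re)|$. By Plancherel's theorem, polar coordinates, and equation 2.3,

$$\iint\rho(e)|g_e(t)|^2dt\,de=\int_{\mathbb R^d}a_{y_0}(\xi)\,|\widehat{\eta^\flat}(\xi)|^2d\xi .\qquad∎$$

**Proposition 3.** *Let $\varepsilon$ and $U_j$ be as in proposition 2, and let $\eta_n$ be measures with $\|L\eta_n\|_{\mathcal X}\le B$. Along a subsequence, there are $\zeta_{n,j}$ converging weakly in $H^{-s}(\mathbb R^d)$ to limits $\zeta_j$, such that $\zeta_{n,j}=(\eta_n^\sharp)^\flat$ on $U_j$ and*

$$(1-\varepsilon)\limsup_{n\to\infty}\sum_jQ_{a_{y_j}}(\zeta_{n,j}-\zeta_j)\le(B+\varepsilon)^2 .$$

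**Proof.** By proposition 1, we may assume that $\eta_n^\sharp$ converges weakly to some $\eta$ and that $P\eta_n$ converges. Put $\theta_n:=\eta_n^\sharp-\eta$. Then $L\theta_n$ tends weakly to zero, while $L\eta_n-\frac12L\theta_n$ converges in norm. Hence $\limsup\|\frac12L\theta_n\|_{\mathcal X}\le B$.

Enlarge the $U_j$ slightly to concentric separated caps $W_j$ of radii less than $\delta$. For an integer $J$, choose smooth even functions $\varphi_1,\dots,\varphi_{2J}$ with values in $[0,1]$, supported in $\bigcup_j\pm W_j$. We require that $\varphi_1=1$ on all the $U_j$ and that each later function equal 1 near the support of its predecessor. The functions $\psi_i:=\varphi_{2i}-\varphi_{2i-1}$ then have disjoint supports.

The commutator of $(1-\Delta)^{-s/2}$ with multiplication by a smooth function has order $-s-1$, so it is compact from $H^{-s}$ to $\mathcal L^2$. Therefore

$$\sum_{i=1}^J\|\psi_i\theta_n\|_{H^{-s}}^2\le\|\theta_n\|^2_{H^{-s}}+o(1).$$

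If $J$ is large, then for some $i$ we have $\|\frac12L(\psi_i\theta_n)\|_{\mathcal X}\le\varepsilon$ along a subsequence. Now $1-\psi_i$ is the sum of the even functions $\varphi:=\varphi_{2i-1}$ and $1-\varphi_{2i}$, which have disjoint supports. By relation A.1,

$$\|\tfrac12L(\varphi\theta_n)\|_{\mathcal X}\le\|\tfrac12L((1-\psi_i)\theta_n)\|_{\mathcal X}+o(1)\le B+\varepsilon+o(1).$$

Let $\chi_j:=\varphi1_{W_j}$. Then $\varphi\theta_n=(\sum_j\chi_j\theta_n)^\sharp$, and so by proposition 1,

$$\tfrac12L(\varphi\theta_n)=L\sum_j\chi_j\theta_n+o(1).$$

Put $\zeta_{n,j}:=(\chi_j\eta_n^\sharp)^\flat$ and $\zeta_j:=(\chi_j\eta)^\flat$, and apply proposition 2 to $\chi_j\theta_n$. ∎

## References

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research, 18*(19), 1–53.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory, 39*, 930–945.

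Barrow, D. L., & Smith, P. W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. *Quarterly of Applied Mathematics, 36*, 293–304.

Bourgain, J., & Lindenstrauss, J. (1988). Distribution of points on spheres and approximation by zonotopes. *Israel Journal of Mathematics, 64*, 25–31.

Brauchart, J. S., Hardin, D. P., & Saff, E. B. (2012). The next-order term for optimal Riesz and logarithmic energy asymptotics on the sphere. *Contemporary Mathematics, 578*, 31–61.

Buttazzo, G., Santambrogio, F., & Varchon, N. (2006). Asymptotics of an optimal compliance-location problem. *ESAIM: Control, Optimisation and Calculus of Variations, 12*, 752–769.

Cohn, H., & Kumar, A. (2007). Universally optimal distribution of points on spheres. *Journal of the American Mathematical Society, 20*, 99–148.

Cohn, H., Kumar, A., Miller, S. D., Radchenko, D., & Viazovska, M. (2022). Universal optimality of the $E_8$ and Leech lattices and interpolation formulas. *Annals of Mathematics, 196*, 983–1082.

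Graf, S., & Luschgy, H. (2000). *Foundations of quantization for probability distributions*. Berlin: Springer.

Kainen, P. C., & Kůrková, V. (2009). An integral upper bound for neural network approximation. *Neural Computation, 21*, 2970–2989.

Kainen, P. C., Kůrková, V., & Vogt, A. (2007). A Sobolev-type upper bound for rates of approximation by linear combinations of Heaviside plane waves. *Journal of Approximation Theory, 147*, 1–10.

Makovoz, Y. (1996). Random approximants and neural networks. *Journal of Approximation Theory, 85*, 98–109.

Mao, T., & Xu, J. (2025). *Sharp lower bounds for linearized ReLU$^k$ approximation on the sphere*. arXiv preprint.

Petrache, M., & Serfaty, S. (2020). Crystallization for Coulomb and Riesz interactions as a consequence of the Cohn-Kumar conjecture. *Proceedings of the American Mathematical Society, 148*, 3047–3057.

Siegel, C. L. (1945). A mean value theorem in geometry of numbers. *Annals of Mathematics, 46*, 340–347.

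Siegel, J. W., & Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics, 24*, 481–537.

Sobolev, S. L., & Vaskevich, V. L. (1997). *The theory of cubature formulas*. Dordrecht: Kluwer.

Vybíral, J. (2020). A variant of Schur's product theorem and its applications. *Advances in Mathematics, 368*, 107140.

Welper, G. (2026). *Barron approximation and locally optimal weight densities for shallow neural networks*. arXiv:2611.19798.

Zador, P. L. (1982). Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory, 28*, 139–149.
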